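# DOUGLAS–RACHFORD SPLITTING CAN CONVERGE TO STRICT SADDLE POINTS WHEN THE SMOOTH TERM IS NOT $C^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle avoidance theorems for Douglas–Rachford splitting on $f+g$ assume that $f$ is $C^2$. We show that a Lipschitz gradient is not enough, and we find the exact stepsize range in which a generic linear perturbation (a tilt) restores avoidance for the damped method.

First, we split $s^2-t^2$ into two piecewise quadratics with $L$-Lipschitz gradients. For every stepsize $\gamma<1/L$ and every relaxation parameter in $(0,2]$, the method converges to the saddle from an open set, while forward-backward splitting almost surely avoids it. A level-bounded example with polyhedral $g$ captures a Gaussian starting point with probability tending to one as the dimension grows.

Next, let $f$ and $g$ be semialgebraic, let $f$ have curvature in $[-\mu,L]$ with $0\le\mu\le L$, let $g$ be $\rho$-weakly convex, and let $\gamma\max\{\mu,\rho\}<1$. If $\gamma^2(L\mu+L\rho-\mu\rho)\le1$, then for almost every tilt and starting point, the sufficiently damped method can converge only to local minimizers. Whenever this inequality fails, we construct a problem on $\mathbb R^{10}$ with a nondegenerate strict saddle that attracts an open set, for every tilt in the unit ball and every relaxation parameter in $(0,2]$.

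**Keywords.** Douglas–Rachford splitting, weak convexity, strict saddle, counterexample, semialgebraic, Kalman–Yakubovich–Popov lemma

**Mathematics Subject Classification.** 65K05, 65K10, 90C26, 49J52

## 1. Introduction and Motivation

We study the problem

$$\min_{x\in\mathbb R^d}\ \varphi(x)=f(x)+g(x),\tag{1}$$

where $f$ has an $L$-Lipschitz gradient and $g$ is $\rho$-weakly convex. With stepsize $\gamma>0$ and relaxation parameter $\lambda\in(0,2]$, the Douglas–Rachford (DR) method iterates

$$x^k=\operatorname{prox}_{\gamma f}(z^k),\qquad y^k=\operatorname{prox}_{\gamma g}(2x^k-z^k),\qquad z^{k+1}=z^k+\lambda(y^k-x^k).\tag{2}$$

Damping this iteration is the same as decreasing $\lambda$.

A Lipschitz gradient is all the smoothness that the convergence theory of (2) asks of $f$ [LP16; TP20]. The theory of saddle avoidance asks for more. Following Lee et al. [Lee+19], Liu and Yin [LY19] proved avoidance for DR under $C^2$ assumptions on both terms. Davis and Drusvyatskiy [DD22] treated several other proximal methods on nonsmooth problems, including forward-backward (FB) splitting. They also showed that their *strict saddle property* holds for almost every tilt $\varphi-\langle v,\cdot\rangle$ of a weakly convex semialgebraic function.

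Atenas [Ate24, Theorem 4] carried this approach over to damped DR with $\gamma<\min\{1/L,1/\rho\}$. That theorem adds the hypothesis that $f$ is $C^2$ [Ate24, Assumption 5], as does the later version for shadow sequences [Ate25, Corollary 2].

One might expect this hypothesis to be removable. Being a strict saddle is a property of $\varphi$, and it already includes $C^2$ smoothness of $\varphi$ along a manifold. However, DR evaluates $f$ at $x^k$ and $g$ at $y^k$, so it can respond to features of the two terms that are invisible in their sum. We obtain three conclusions.

1. **The hypothesis cannot be dropped.** DR can converge to the saddle of a quadratic objective from an open set, for all $\gamma<1/L$ and $\lambda\in(0,2]$ (Theorem 1). When every other hypothesis of [Ate24, Theorem 4] holds, the probability of capture can be exponentially close to one in the dimension (Theorem 2). FB avoids the saddle in both examples.

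2. **A generic tilt replaces it, up to a threshold.** Let $f$ and $g$ be semialgebraic, let $f$ be $\mu$-weakly convex with $\mu\le L$, and let $\gamma\max\{\mu,\rho\}<1$. Set
$$\Theta=\gamma^2(L\mu+L\rho-\mu\rho).\tag{3}$$
If $\Theta\le1$ and $\lambda$ is below an explicit bound, then for almost every tilt and starting point, DR can converge only to local minimizers (Theorem 3). This covers the stepsizes of [Ate24]. It is not a consequence of the $C^2$ theory, since $\nabla^2f$ may be discontinuous along an entire active manifold.

3. **The threshold is exact.** For all such constants with $\Theta>1$, there is a semialgebraic problem on which capture from an open set persists for every tilt in the unit ball and every $\lambda\in(0,2]$ (Theorem 4). For convex $g$, the threshold is $\gamma=1/\sqrt{L\mu}$.

The closest earlier counterexamples that we know work differently. In [DD22, Section 1.1] the objective itself has no active manifold. In [SM20] and [MB25, Remark 6], one special stepsize makes gradient descent collapse an open set. Our saddles are nondegenerate and have active manifolds, and our iteration maps are bi-Lipschitz for small $\lambda$.

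We borrow two ideas from control theory. Theorem 3 uses an indefinite quadratic Lyapunov function obtained from a frequency condition, as in dominance theory [FS19; MFS18]; see [LRP16] for quadratic constraints in the analysis of algorithms. Theorem 4 stabilizes an unstable system with a periodic coefficient, as in the rotating saddle [Pau90] and Brockett's stabilization problem [Bro99]. Here the iteration generates that coefficient by itself.

Section 2 collects the tools. Sections 3, 4 and 5 prove the three conclusions in order, and the appendix proves the frequency condition.

## 2. Background material

**2.1. Weak convexity and the iteration map.** A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. We write $\iota_C$ for the indicator function of a set $C$.

**Assumption 1.** *The constants satisfy $0\le\mu\le L$, $L>0$, $\rho\ge0$, $\gamma>0$ and $\gamma\max\{\mu,\rho\}<1$. The function $f:\mathbb R^d\to\mathbb R$ has curvature in $[-\mu,L]$, meaning that it is differentiable and $\mu$-weakly convex, and that $-f$ is $L$-weakly convex. The function $g$ is proper, lower semicontinuous and $\rho$-weakly convex.*

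The map $\operatorname{prox}_{\gamma g}$ is the gradient of the conjugate of $\gamma g+\frac12\|\cdot\|^2$. Its Jacobians are therefore symmetric, with spectrum in $[0,(1-\gamma\rho)^{-1}]$. Hence the reflection $R_g=2\operatorname{prox}_{\gamma g}-I$ has Lipschitz constant $\frac{1+\gamma\rho}{1-\gamma\rho}$. The same holds for $R_f$, with $\mu$ in place of $\rho$. Iteration (2) reads $z^{k+1}=S(z^k)$, where

$$S=\left(1-\tfrac\lambda2\right)I+\tfrac\lambda2R_gR_f .$$

By the contraction principle, $S$ is a bi-Lipschitz bijection whenever

$$0<\lambda<\frac{(1-\gamma\mu)(1-\gamma\rho)}{1+\gamma^2\mu\rho}.\tag{4}$$

The tilted objective $\varphi_v=\varphi-\langle v,\cdot\rangle$ is split as $f_v+g$, with $f_v=f-\langle v,\cdot\rangle$. The FB method is $x^{k+1}=\operatorname{prox}_{\gamma g}(x^k-\gamma\nabla f(x^k))$.

**2.2. Strict saddles and generalized Hessians.** We follow [DD22]. Let $\bar x$ be a critical point of $\varphi$. A $C^2$ manifold $\mathcal M\ni\bar x$ is *active* if, near $\bar x$, the restriction $\varphi|_{\mathcal M}$ is $C^2$ and the subgradients of $\varphi$ at points outside $\mathcal M$ are bounded away from zero. The point $\bar x$ is a *strict saddle* if the Hessian of $\varphi|_{\mathcal M}$ at $\bar x$ has a negative eigenvalue. It is *nondegenerate* if this Hessian is nonsingular. The *strict saddle property* means that each critical point is a local minimizer or a strict saddle.

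Let $\partial^2f(\bar x)$ be the Clarke Jacobian of $\nabla f$. It is a compact set of symmetric matrices with spectrum in $[-\mu,L]$, and the $i$-th row of each is a Clarke subgradient of $\partial_if$. Moreover,

$$\nabla f(x)-\nabla f(x')=A(x-x')\tag{5}$$

for a matrix $A$ whose distance to $\partial^2f(\bar x)$ tends to zero as $x,x'\to\bar x$ [Cla90, Propositions 2.6.2 and 2.6.5].

We also use the projection formula [Bol+07, Proposition 4 and Corollary 9]. If $h$ is Lipschitz and semialgebraic, then $\mathbb R^d$ has a finite partition into semialgebraic $C^1$ manifolds, called strata, on each of which $h$ is $C^1$. At every point, the tangential part of each Clarke subgradient equals the gradient of $h$ along the stratum.

**2.3. The Kalman–Yakubovich–Popov lemma.** Real quadratic forms are extended to complex vectors as Hermitian forms. The following strict version of the lemma needs no controllability [Ran96, Theorem 2].

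**Proposition 1** (KYP lemma). *Let $J,K$ be real matrices, where $J$ is square with no eigenvalue on the unit circle, and let $\Psi$ be a real quadratic form. Suppose that $\Psi(z,n)<0$ for every nonzero complex pair that satisfies $\zeta z=Jz+Kn$ for some $|\zeta|=1$. Then there is a real quadratic form $V$, possibly indefinite, such that*

$$V(Jz+Kn)-V(z)+\Psi(z,n)<0\quad\text{for all real }(z,n)\ne0 .$$

## 3. Capture at every short stepsize

**3.1. A quadratic objective.** In the first example, $x^k$ and $y^k$ approach the saddle from opposite sides of a line. Each stays on the side where its own function is strongly convex. Write $t_\pm=\max\{\pm t,0\}$ and define, on $\mathbb R^2$,

$$f(s,t)=\tfrac12s^2+st+t_+^2-2t_-^2,\qquad g(s,t)=f(s,-t).\tag{6}$$

Then $\varphi(s,t)=s^2-t^2$, and both gradients are Lipschitz with constant $L=(3+\sqrt{29})/2$.

**Theorem 1** (Capture by a quadratic saddle). *Consider (6), with any $\gamma\in(0,1/L)$ and $\lambda\in(0,2]$. DR converges to the origin from every point of a nonempty open cone. FB converges to the origin only from a Lebesgue null set.*

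*Proof.* Put
$$A=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad E=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad U=(I-\gamma A)(I+\gamma A)^{-1}.$$
The matrix $A$ is the Hessian of $f$ on $\{t>0\}$, so $R_f=U$ on the open half-plane $\mathcal H=(I+\gamma A)\{t>0\}$. Since $g=f\circ E$, we have $R_gR_f=(ER_f)^2$.

Now $0\prec U\prec I$, $\det(EU)<0$ and $\operatorname{tr}(EU)=2\gamma/\det(I+\gamma A)>0$. Thus $EU$ has real eigenvalues $\kappa,\kappa'$ with $0<-\kappa'<\kappa<1$. Let $z_*,z'$ be corresponding eigenvectors.

If $z_*$ were a multiple of $(I+\gamma A)(1,0)$, the eigenvalue equation would give $(1-\gamma,\gamma)=\kappa(1+\gamma,\gamma)$, which is impossible. We may therefore take $z_*\in\mathcal H$. For small $\varepsilon>0$, the cone $C=\{az_*+bz':|b|<\varepsilon a\}$ lies in $\mathcal H$ and is invariant under $EU$. On $C$ we consequently have
$$S=(1-\tfrac\lambda2)I+\tfrac\lambda2(EU)^2 .$$
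Both eigenvalues of this matrix lie in $(0,1)$, and the larger belongs to $z_*$. So $S$ preserves $C$, and all orbits in $C$ tend to zero.

For FB, use the bi-Lipschitz coordinates $w=x+\gamma\nabla g(x)$. The iteration becomes $w^{k+1}=w^k-\gamma Hx^k$ with $H=\nabla^2\varphi$. Let $V(w)=\langle H^{-1}w,w\rangle$, and let $\delta$ denote the difference between two orbits. Then
$$V(\delta w^{k+1})-V(\delta w^k)=-2\gamma\|\delta x^k\|^2+\gamma^2\langle\delta\nabla f(x^k)-\delta\nabla g(x^k),\delta x^k\rangle\le0 .$$
If both orbits tend to zero, then $V(\delta w^0)\ge0$. The basin of the origin is thus a Borel set that meets each vertical line of the $w$-plane at most once. By Fubini's theorem it is null. □

**3.2. Capture with high probability.** The next example is level-bounded, and $g$ itself has an active manifold at the saddle. For $(s,r,t)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, let

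$$f=\tfrac12\|s+r\|^2+t^2-\tfrac32\omega(r,t),\qquad g=\iota_{\{r=0,\ |t|\le1\}},\tag{7}$$

where $\omega=(t^2-\|r\|^2)^2/t^2$ if $\|r\|<|t|$, and $\omega=0$ otherwise.

On the region $\theta:=\|r\|/|t|<1$ we have $\nabla\omega=(-4(1-\theta^2)r,\ 2(1-\theta^4)t)$, so $\omega$ is $C^1$ everywhere. On that region its Hessian equals $-4(1-\theta^2)I$ in the $r$-directions orthogonal to $r$. The remaining $2\times2$ block has diagonal entries $-4+12\theta^2$ and $2+6\theta^4$, and off-diagonal entries $\pm8\theta^3$. Hence $\nabla\omega$ is $16$-Lipschitz, and $\nabla f$ is Lipschitz with $L=26$ for every $n$.

On its domain, $\varphi=\frac12(\|s\|^2-t^2)$. The critical points are the global minimizers $(0,0,\pm1)$ and the origin. The origin is a nondegenerate strict saddle, and $\{r=0\}$ is an active manifold there for both $g$ and $\varphi$.

**Theorem 2** (Capture with high probability). *Consider (7), with any $\gamma\in(0,1/26)$ and $\lambda\in(0,2]$. If $z^0$ is a standard Gaussian vector, then DR converges to the origin with probability at least*
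$$1-3\exp(-\gamma^4n/72).$$
*FB converges to a global minimizer from every point with $t\ne0$.*

*Proof.* Let $\sigma<1$ and $1/\sigma$ be the roots of $\gamma(1+a^2)=a$. Then $\gamma<\sigma<2\gamma$. Put $m(a)=1-\lambda a/(1+a)$ and $\bar m=m(\sigma)\in(0,1)$. Since $m$ is decreasing and $m(a)+m(1/a)=2-\lambda\ge0$,

$$|m(a)|\le\bar m\quad\text{for all }a\in[\sigma,1/\sigma].\tag{8}$$

First run DR with $\omega$ deleted from $f$. Each pair $(z_{s,i},z_{r,i})$ evolves under the same $2\times2$ matrix. For $a\in\{\sigma,1/\sigma\}$, the input $(1,a)$ gives $x=(1,a^2)/(1+a)$ and $y=(1-a,0)/(1+a)$. So $(1,a)$ is an eigenvector with eigenvalue $m(a)$.

Let $Z$ be the $n\times2$ matrix with columns $z_s^0$ and $z_r^0$. The $r$-component of $x^k$ has the form $r^k=Zb_k$, where $b_k\in\mathbb R^2$ satisfies $\langle b_k,(1,\sigma)\rangle=\bar m^k\sigma^2/(1+\sigma)$. Writing $s_{\min}(Z)=\min_{\|b\|=1}\|Zb\|$, we obtain
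$$\|r^k\|\ge\tfrac13\gamma^2\bar m^ks_{\min}(Z).$$

In the last coordinate, $t^k=z_t^k/(1+2\gamma)$, and $y_t^k$ lies between $0$ and $(1-2\gamma)t^k$. Thus $z_t^{k+1}$ lies between $m(1/(2\gamma))z_t^k$ and $m(2\gamma)z_t^k$. By (8), $z^k\to0$ and $|t^k|\le\bar m^k|z_t^0|$.

Suppose now that $|z_t^0|<\frac13\gamma^2s_{\min}(Z)$. Then $|t^k|<\|r^k\|$ for all $k$, so $\nabla\omega$ vanishes at every $x^k$. The sequence is then also the DR sequence of (7).

The claimed bound is vacuous for $n<32$. For $n\ge32$, the estimate $\mathbb P(s_{\min}(Z)\le\sqrt n-\sqrt2-u)\le e^{-u^2/2}$ of [DS01, Theorem II.13] gives $\mathbb P(s_{\min}(Z)\le\sqrt n/2)\le e^{-n/32}$. Also $\mathbb P(|z_t^0|\ge\gamma^2\sqrt n/6)\le2e^{-\gamma^4n/72}$. Together these prove the bound.

For FB, the function $t\mapsto t-\gamma\partial_tf$ is odd and strictly increasing, so $t^0\neq0$ implies $t^1\ne0$. From then on $r^k=0$, $s^{k+1}=(1-\gamma)s^k$, and $t^{k+1}$ is the projection of $(1+\gamma)t^k$ onto $[-1,1]$. □

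## 4. Saddle point avoidance under generic tilts

Replacing $(f,g,\gamma)$ by $(\gamma f,\gamma g,1)$ changes neither the iteration nor $\Theta$, and it only rescales the tilts. From now on we take $\gamma=1$, except in the statements of Theorems 3 and 4. Assumption 1 is in force throughout this section.

**4.1. Regular fixed points.** Let $\bar z$ be a fixed point of $S$. Put $\bar x=\operatorname{prox}_f(\bar z)$ and $\bar w=2\bar x-\bar z=\bar x-\nabla f(\bar x)$, so that $\bar x=\operatorname{prox}_g(\bar w)$.

If $\operatorname{prox}_g$ is $C^1$ near $\bar w$, let $P=\nabla\operatorname{prox}_g(\bar w)$. Let $T$ be the range of $P$ and $\Pi$ the orthogonal projector onto $T$. Then $P=(I+B)^{-1}\Pi$ for a symmetric operator $B\succeq-\rho I$ on $T$. We call $\bar z$ *regular* if:

- (R1) $\operatorname{prox}_g$ is $C^1$ near $\bar w$;
- (R2) all $A\in\partial^2f(\bar x)$ have the same restriction to $T$;
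- (R3) the operator $H=\Pi A|_T+B$ on $T$ is nonsingular.

Condition (R2) leaves the $T^\perp\times T^\perp$ block of $A$ undetermined, so $S$ need not be differentiable at $\bar z$. The next proof is a Sard argument in the spirit of [DIL16], applied to Robinson's normal map [Rob92].

**Lemma 1** (Generic regularity). *Let $f$ and $g$ be semialgebraic. For almost every $v$, the DR map of $f_v+g$ has at most countably many fixed points, and all are regular.*

*Proof.* Define the Lipschitz map
$$\mathcal N(w)=\nabla f(\operatorname{prox}_g(w))+w-\operatorname{prox}_g(w).$$
The fixed points for the tilt $v$ are the points $\bar z=2\operatorname{prox}_g(\bar w)-\bar w$ with $\mathcal N(\bar w)=v$.

Apply the projection formula to each $\partial_if$. Let $W$ be the open set of points near which $\operatorname{prox}_g$ is $C^1$ and, for each $i$, takes values in a single stratum. By semialgebraicity, the complement of $W$ is null. The chain rule on the strata shows that $\nabla f\circ\operatorname{prox}_g$ is $C^1$ on $W$, with Jacobian $AP$ for *every* $A\in\partial^2f(\operatorname{prox}_g(w))$. So (R1) and (R2) hold on $W$, and $\nabla\mathcal N=AP+I-P$ there.

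Lipschitz maps preserve null sets. Together with Sard's theorem, this shows that for almost every $v$, all solutions of $\mathcal N(w)=v$ lie in $W$ and have nonsingular $\nabla\mathcal N$. These solutions are isolated.

Finally, suppose $Ht=0$. The vector $k=(I+B)t-(I-\Pi)At$ satisfies $Pk=t$ and $\nabla\mathcal N\,k=Ht=0$. Hence $t=0$, which proves (R3). □

**Lemma 2** (Second-order sufficiency). *If $\bar z$ is regular and $H$ has no negative eigenvalue, then $\bar x$ is a local minimizer of $\varphi$.*

*Proof.* The conjugate of $G=g+\frac12\|\cdot\|^2$ has gradient $\bar x$ and Hessian $P$ at $\bar w$. Fix $\varepsilon>0$. For small $k$,
$$G^*(\bar w+k)\le G^*(\bar w)+\langle\bar x,k\rangle+\tfrac12\langle(P+\varepsilon I)k,k\rangle .$$
Fenchel's inequality with $k=(P+\varepsilon I)^{-1}h$ gives, for small $h$,
$$G(\bar x+h)\ge G(\bar x)+\langle\bar w,h\rangle+\tfrac12\langle(P+\varepsilon I)^{-1}h,h\rangle .$$
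Combining this with (5) and $\bar w=\bar x-\nabla f(\bar x)$ yields
$$\varphi(\bar x+h)-\varphi(\bar x)\ge\tfrac12\min_{A\in\partial^2f(\bar x)}\big\langle\big(A+(P+\varepsilon I)^{-1}-I\big)h,h\big\rangle-o(\|h\|^2).$$
As $\varepsilon\downarrow0$, the $T$ block of this matrix tends to $H\succ0$. The $T^\perp$ block is at least $(\varepsilon^{-1}-1-\mu)I$, and the off-diagonal blocks stay bounded. For small $\varepsilon$, the matrices are therefore uniformly positive definite. □

**4.2. A common indefinite Lyapunov function.** The center-stable manifold theorem does not apply at $\bar z$. We look instead for one quadratic form that decreases under all the matrices

$$J(A,P)=I+\lambda\big(P(I-A)-I\big)(I+A)^{-1},\qquad A\in\partial^2f(\bar x).$$

Let $Q(x,u)=\operatorname{Re}\langle u+\mu x,\,Lx-u\rangle$. Then $Q(x,Ax)\ge0$ for every symmetric $A$ with spectrum in $[-\mu,L]$. The threshold enters only through the following lemma, which is proved in the appendix.

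**Lemma 3** (Frequency condition). *Suppose $\Theta\le1$ and $0<\lambda<2(1-\max\{\mu,\rho\})$. Let $A_0$ be real symmetric with spectrum in $[-\mu,L]$. Let $B\succeq-\rho I$ be symmetric on a subspace $T\subseteq\mathbb R^d$, with $\Pi A_0|_T+B$ nonsingular, and put $P=(I+B)^{-1}\Pi$. Suppose that $|\zeta|=1$ and $x,u\in\mathbb C^d$ satisfy*

$$\Pi(u-A_0x)=0,\qquad(\zeta-1)(x+u)=\lambda\big(P(x-u)-x\big),\tag{9}$$

$$Q(x+t,\,u+A_0t)\ge0\quad\text{for all }t\in T+iT.\tag{10}$$

*Then $x=u=0$.*

**Proposition 2** (Local avoidance). *Suppose $\Theta\le1$ and $0<\lambda<2(1-\max\{\mu,\rho\})$. Let $\bar z$ be a regular fixed point at which $H$ has a negative eigenvalue. Then $\bar z$ has a neighborhood $U$ such that the points whose orbits stay in $U$ and converge to $\bar z$ form a null set.*

*Proof.* Fix $A_0\in\partial^2f(\bar x)$. Parametrize the pairs with $\Pi(u-A_0x)=0$ by $z=x+u$ and $n=u-A_0x\in T^\perp$. In these coordinates,
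$$z+\lambda(P(x-u)-x)=Jz+Kn$$
with $J=J(A_0,P)$ and a real matrix $K$. For $\varepsilon>0$, define
$$\Psi_\varepsilon(z,n)=\min_{t\in T}\big\{Q(x+t,u+A_0t)+\varepsilon\|t\|^2\big\}.$$
This is a finite quadratic form because $Q(t,A_0t)\ge0$. Its Hermitian extension is the minimum over $T+iT$.

Consider the triples $(\zeta,z,n)$ with $|\zeta|=\|(z,n)\|=1$, $\zeta z=Jz+Kn$ and $\Psi_\varepsilon(z,n)\ge0$. They form a compact set that shrinks as $\varepsilon\downarrow0$. By Lemma 3 these sets have empty intersection, so one of them is empty. Fix that $\varepsilon$. Since $\Psi_\varepsilon(z,0)\ge0$, the matrix $J$ has no eigenvalue on the unit circle. Proposition 1 now provides a form $V$.

Let $A\in\partial^2f(\bar x)$. By (R2) and symmetry, the pair $(x,Ax)$ satisfies $\Pi(Ax-A_0x)=0$ and $Ax+A_0t=A(x+t)$ for $t\in T$. So $\Psi_\varepsilon\ge0$ on this pair, and

$$V(J(A,P)z)<V(z)\quad\text{for all }z\ne0,\ A\in\partial^2f(\bar x).\tag{11}$$

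We claim that $V$ takes a negative value. For $\theta\in(0,1]$, let $J_\theta$ be the matrix $J$ built from $(\theta A_0,\theta B)$. Lemma 3 applies to these data, so no $J_\theta$ has an eigenvalue on the unit circle. As $\theta\downarrow0$,
$$J_\theta=I-\lambda(I-\Pi)+\theta\lambda\big((I-\Pi)A_0-\Pi A_0-B\Pi\big)+O(\theta^2).$$
The eigenvalue $1$ of the leading term is semisimple, with eigenspace $T$. It therefore splits into the eigenvalues $1-\theta\lambda\eta+o(\theta)$, where $\eta$ runs through the spectrum of $H$. One of them lies outside the unit disc for small $\theta$. By continuity, $J=J_1$ also has such an eigenvalue. If $V$ were nonnegative, (11) would force $J^kz\to0$ for all $z$. This proves the claim.

By (5) and (R1), points $z,z'$ near $\bar z$ satisfy $S(z)-S(z')=J(A',P')(z-z')$, with $A'$ close to $\partial^2f(\bar x)$ and $P'$ close to $P$. By (11) and compactness,
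$$V(S(z)-S(z'))\le V(z-z')$$
on some neighborhood $U$ of $\bar z$. If the orbits of $z$ and $z'$ stay in $U$ and converge to $\bar z$, then $V(z-z')\ge0$. So the Borel set in the statement meets each line in a fixed $V$-negative direction at most once, and it is null. □

**4.3. Global avoidance.**

**Theorem 3** (Generic avoidance up to the threshold). *Let $f$ and $g$ be semialgebraic and satisfy Assumption 1. Suppose $\Theta\le1$, and let $\lambda$ satisfy (4). For almost every $v$, DR applied to $f_v+g$ has the following property for almost every $z^0$: if $\{z^k\}$ converges, then $\lim x^k$ is a local minimizer of $\varphi_v$.*

*Proof.* Take $v$ as in Lemma 1. The limit of a convergent orbit is a fixed point $\bar z$. If the corresponding $\bar x$ is not a local minimizer, then $H$ has a negative eigenvalue by Lemma 2. Condition (4) implies the bound on $\lambda$ in Proposition 2, so the orbit eventually enters the null set attached to $\bar z$. There are at most countably many such sets. Their preimages under the bi-Lipschitz maps $S^k$ are null. □

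## 5. Capture under tilts beyond the threshold

In this section $\gamma=1$, $0\le\mu\le L$, $\rho\ge0$, $\max\{\mu,\rho\}<1$ and $\Theta>1$.

The example has two blocks. In the first, DR performs a slowly decaying rotation. The second contains the negative curvature. A small term of $f$, which vanishes on $\operatorname{dom}g$, makes the Hessian of the second block turn with this rotation. The turning Hessian stabilizes the second block.

**5.1. A stable polynomial.** Let $F_1(s)=s^3+\frac1{20}s^2+4s-\frac9{40}$. This polynomial has a positive root, which will be the unstable mode of the saddle.

**Lemma 4** (Stabilization by rotation). *All roots of $\Delta(s)=F_1(s+i)F_1(s-i)-9(s^2+1)^2$ have negative real part.*

*Proof.* We have
$$F_1(s\pm i)=s(s^2+1)+\tfrac1{20}\big(s^2-\tfrac{11}2\big)\pm i\big(3(s^2+1)+\tfrac s{10}\big),$$
and so
$$\Delta(s)=s^2(s^2+1)^2+\tfrac1{20}s(s^2+1)(2s^2+1)+\tfrac1{400}\big(s^4-7s^2+\tfrac{121}4\big).$$
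Thus $\Delta(i\omega)=E(\omega^2)+\frac{i\omega}{20}(1-\omega^2)(1-2\omega^2)$, where
$$E(x)=-x(1-x)^2+\tfrac1{400}\big(x^2+7x+\tfrac{121}4\big).$$
Here $E(0)>0$, $E(\frac12)=-\frac1{25}$, $E(1)>0$ and $E(x)\to-\infty$. So the cubic $E$ has one root in each of $(0,\frac12)$, $(\frac12,1)$ and $(1,\infty)$. As $\omega$ runs from $0$ to $\infty$, the point $\Delta(i\omega)$ passes counterclockwise through six consecutive quadrants, and its argument increases by $3\pi$. By the argument principle, all six roots lie in the open left half-plane. □

Fix $\vartheta>0$ such that these roots have real part below $-\vartheta$. Put $s_0=-\vartheta+i$ and $F_0(s)=(s-s_0)(s-\overline{s_0})$.

**5.2. The problem.** Let $a=L-\mu$. It is positive, since $L=\mu$ would give $\Theta=\mu^2<1$. For a small $\delta>0$, set
$$e_0=a\delta^2F_0(0)>0,\qquad e_1=a\delta^3F_1(0)<0,\qquad e_2=1/\delta .$$
The blocks $\ell=0,1$ have index sets $I_0=\{0\}$ and $I_1=\{1,2\}$. Let $N_\ell(s)=s\prod_{j\in I_\ell}(s+e_j)$. Partial fractions give

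$$a\delta^2\Big(\frac{F_\ell(s)}{N_\ell(s)}-1\Big)=\frac1s-\sum_{j\in I_\ell}\frac{k_j}{s+e_j},\tag{12}$$

where
$$k_0=\frac{F_0(-e_0)}{F_0(0)},\qquad k_1=\frac{F_1(-e_1)}{F_1(0)(1-\delta e_1)},\qquad k_2=-\frac{a\delta^4F_1(-1/\delta)}{1-\delta e_1}.$$
As $\delta\downarrow0$, we have $k_0,k_1\to1$ and $k_2=a\delta+O(\delta^2)$. All three are therefore positive for small $\delta$. Define real numbers $h_j$, $c_j>0$ and $D_\ell$ by

$$\frac{h_j-\rho}{(1-\rho)(1+h_j)}=\delta^2e_j,\qquad\frac{(1+\rho)c_j^2}{(1-\rho)(1+h_j)^2}=k_j,\qquad D_\ell=a-1+\sum_{j\in I_\ell}\frac{c_j^2}{1+h_j}.\tag{13}$$

Identify $\mathbb R^{10}$ with $\mathbb C^5$, with coordinates $(p,r)=(p_0,p_1,p_2,r_0,r_1)$. For a radius $M$ to be chosen later, let

$$\begin{aligned}
f(p,r)&=\sum_{\ell=0}^1\Big[\frac{D_\ell}2|r_\ell|^2+\sum_{j\in I_\ell}\Big(\frac{h_j}2|p_j|^2+c_j\operatorname{Re}(p_j\overline{r_\ell})\Big)\Big]+\chi(r),\\
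\chi(r)&=\frac{3a\delta}2\,\frac{\operatorname{Re}(\overline{r_0}^{\,2}r_1^2)}{|r_0|^2+|r_1|^2},\qquad\chi(0)=0,\\
g(p,r)&=-\frac\rho2\|p\|^2+\iota_{\{r=0,\ \|p\|\le M\}}.
\end{aligned}\tag{14}$$

Both functions are semialgebraic, and $g$ is $\rho$-weakly convex. The next lemma shows where the threshold comes from.

**Lemma 5** (Curvature bounds). *For small $\delta$, the function $f$ has curvature in $[-\mu,L]$.*

*Proof.* The function $\chi/\delta$ does not depend on $\delta$. It is homogeneous of degree two and smooth away from $r=0$, so $\nabla\chi$ has Lipschitz constant $O(\delta)$.

By (13), the Hessian of the quadratic part of $f$ converges to a direct sum of copies of the scalar $\rho$ and of
$$A=\begin{pmatrix}\rho&\sqrt{1-\rho^2}\\\sqrt{1-\rho^2}&L-\mu-\rho\end{pmatrix}.$$
Both $A+\mu I$ and $LI-A$ have diagonal entries $\mu+\rho$ and $L-\rho$. These are positive, because $\mu+\rho\ge0$ and their product is $\Theta-\rho^2>0$. Both determinants equal $\Theta-1>0$. So the limiting spectrum lies in the open interval $(-\mu,L)$. □

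**5.3. The dynamics.** We first treat the problem without the ball constraint and without a tilt.

**Proposition 3** (An attracting spiral). *Let $S$ be the DR map of (14) with $M=\infty$. For all sufficiently small $\delta$ and all $\lambda\in(0,2]$, there are a nonempty open set $\Omega$ and constants $C>0$ and $q<1$ such that $\|S^k(z)\|\le Cq^k$ for all $z\in\Omega$ and $k\ge0$.*

*Proof.* *Step 1: the recursion in one block.* Let $(p,r)=\operatorname{prox}_f(z)$ and $n_\ell=\nabla_{r_\ell}\chi(r)$. For $j\in I_\ell$,
$$z_{p_j}=(1+h_j)p_j+c_jr_\ell,\qquad z_{r_\ell}=(1+D_\ell)r_\ell+\sum_{j\in I_\ell}c_jp_j+n_\ell .$$
The second proximal step gives $y_{p_j}=(2p_j-z_{p_j})/(1-\rho)$ and $y_r=0$. Put $\xi_*=z_{r_\ell}$ and $\xi_j=-c_jz_{p_j}/(1+h_j)$. Eliminating $p_j$ and using (13), one DR step becomes

$$\xi_*^+=\xi_*-\lambda r_\ell,\qquad\xi_j^+=\xi_j+\lambda(k_jr_\ell-\delta^2e_j\xi_j),\qquad\xi_*+\sum_{j\in I_\ell}\xi_j=ar_\ell+n_\ell.\tag{15}$$

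*Step 2: companion coordinates.* For a polynomial $G(s)=\sum_mG_ms^m$, write $G[Y]=\sum_mG_mY_m$. The polynomials $N_\ell/s$ and $N_\ell/(s+e_j)$ form a basis of those of degree at most $\ell+1$. So the equations
$$\xi_*=-\delta^{-2}\,\frac{N_\ell}{s}[Y],\qquad\xi_j=\delta^{-2}k_j\,\frac{N_\ell}{s+e_j}[Y]$$
define complex-linear coordinates $Y_0,\dots,Y_{\ell+1}$ on the block. Define one further quantity $Y_{\ell+2}$ by $N_\ell[Y]=r_\ell$. Substitution, with (12) for the last equation, shows that (15) is equivalent to

$$Y_m^+=Y_m+\lambda\delta^2Y_{m+1}\quad(0\le m\le\ell+1),\qquad aF_\ell[Y]+n_\ell=0.\tag{16}$$

From now on, $X\in\mathbb C^2$ denotes the coordinates of block $0$, and $Y\in\mathbb C^3$ those of block $1$.

*Step 3: the rotating orbit.* Since $\nabla\chi(r_0,0)=0$, on the subspace $\{Y=0\}$ we have $r_1=0$ and $n_0=n_1=0$. This subspace is invariant, and $S$ is complex-linear on it. By (16), its eigenvectors there are $(1,s_0)$ and $(1,\overline{s_0})$, with eigenvalues
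$$\kappa=1+\lambda\delta^2s_0\quad\text{and}\quad\overline\kappa .$$
For small $\delta$, we have $0<|\kappa|<1$ for all $\lambda\in(0,2]$. Let $X_*=(1,s_0)/N_0(s_0)$. At $z_*=(X_*,0)$ we have $r=(1,0)$, so $S$ is smooth near $z_*$.

Both $f$ and $g$ are multiplied by $|c|^2$ when the argument is multiplied by $c\in\mathbb C\setminus\{0\}$. Hence $S(cz)=cS(z)$. The map $\hat S=\kappa^{-1}S$ therefore fixes $z_*$ and satisfies $S^k=\kappa^k\hat S^k$. It suffices to show that the orbits of $\hat S$ starting near $z_*$ are uniformly bounded.

*Step 4: transverse contraction.* To first order at $r=(1,0)$, we have $n_1=3a\delta\,\overline{r_1}$. By (16), the derivative of $Y^+$ with respect to $Y$ at $z_*$ is $I+\lambda\delta^2\mathcal L_\delta$. Here $\mathcal L_\delta$ is the real-linear map $(Y_0,Y_1,Y_2)\mapsto(Y_1,Y_2,Y_3)$, with $Y_3$ determined by
$$F_1[Y]+3\,\overline{(\delta N_1)[Y]}=0 .$$
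As $\delta\downarrow0$, the polynomial $\delta N_1(s)=s(s+e_1)(\delta s+1)$ tends to $s^2$. So $\mathcal L_\delta\to\mathcal L_0$, where $\mathcal L_0$ is defined by $F_1[Y]+3\overline{Y_2}=0$.

The differential equation $\dot Y=(\mathcal L_0-i)Y$ is equivalent to
$$F_1(\partial+i)Y_0+3(\partial-i)^2\,\overline{Y_0}=0,$$
where $\partial$ is the time derivative. This equation and its conjugate form a linear system in $(Y_0,\overline{Y_0})$ with determinant $\Delta(\partial)$. Hence the eigenvalues of the real-linear map $\mathcal L_0-i$ are roots of $\Delta$. By the choice of $\vartheta$, the spectrum of $\mathcal L_0-s_0$ lies in the open left half-plane.

The corresponding derivative of $\hat S$ is
$$\kappa^{-1}(I+\lambda\delta^2\mathcal L_\delta)=I+\lambda\delta^2\,\kappa^{-1}(\mathcal L_\delta-s_0).$$
The map $\kappa^{-1}(\mathcal L_\delta-s_0)$ tends to $\mathcal L_0-s_0$, uniformly in $\lambda\in(0,2]$. For small $\delta$, its eigenvalues thus lie in a fixed compact subset of the open left half-plane. The derivative then has spectral radius below one for every $\lambda\in(0,2]$.

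*Step 5: the nonlinear estimate.* Fix such a $\delta$, and fix $\lambda$. Choose a norm on $Y$ in which this derivative is a strict contraction. On $\{Y=0\}$, the map $\hat S$ is diagonalizable with eigenvalues $1$ and $\overline\kappa/\kappa$. Choose a norm on $X$ in which it is an isometry there.

By smoothness, there are $\theta<1$ and $C',\eta>0$ with the following property. Whenever $\|X-X_*\|\le\eta$ and $\|Y\|\le\eta$, the image $(X',Y')=\hat S(X,Y)$ satisfies
$$\|X'-X_*\|\le\|X-X_*\|+C'\|Y\|,\qquad\|Y'\|\le\theta\|Y\| .$$
By induction, an orbit of $\hat S$ never leaves this region if it starts in
$$\Omega=\Big\{\|X-X_*\|+\big(1+\tfrac{C'}{1-\theta}\big)\|Y\|<\eta\Big\}.$$
The proposition follows with $q=|\kappa|$. □

**Theorem 4** (Capture for all tilts in a ball). *Let $0\le\mu\le L$, $\rho\ge0$ and $\gamma>0$ satisfy $\gamma\max\{\mu,\rho\}<1$ and $\Theta>1$. There are semialgebraic functions $f,g$ on $\mathbb R^{10}$ that satisfy Assumption 1, with $\operatorname{dom}g$ compact, such that for every $\|v\|\le1$:*

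1. *$\varphi_v$ has a nondegenerate strict saddle $x_v$;*
2. *for every $\lambda\in(0,2]$, there is a nonempty open set of starting points from which DR applied to $f_v+g$ converges linearly, with $x^k\to x_v$.*

*Proof.* After rescaling to $\gamma=1$, the tilts range over a bounded set. Take (14) with $\delta$ small. On $\operatorname{dom}g$,
$$\varphi_v(p,0)=\tfrac12\sum_j(h_j-\rho)|p_j|^2-\langle v_p,p\rangle .$$
By (13), $h_j-\rho$ has the sign of $e_j$. This quadratic is therefore nondegenerate, with negative curvature in $p_1$. Let $p_v$ be its stationary point, and choose $M>\sup_v\|p_v\|$. Then $x_v=(p_v,0)$ is a nondegenerate strict saddle with active manifold $\{r=0\}$.

Put $z_v=x_v+\nabla f_v(x_v)$. Since $\chi$ depends only on $r$,
$$f_v(x_v+x)=f_v(x_v)+\langle\nabla f_v(x_v),x\rangle+f(x).$$
The ball constraint is inactive near $x_v$. So the DR map $S_v$ of the tilted problem satisfies $S_v(z_v+z)=z_v+S(z)$ for small $z$, with $S$ as in Proposition 3. By homogeneity, for small $\varepsilon>0$ the orbits of $S$ starting in $\varepsilon\Omega$ stay where this identity holds. Every orbit of $S_v$ starting in $z_v+\varepsilon\Omega$ thus converges linearly to $z_v$. □

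## 6. Concluding remarks

Whether DR avoids a strict saddle depends on the splitting, even for a quadratic objective. When $f$ has only a Lipschitz gradient, neither short steps nor damping guarantee avoidance.

For the semialgebraic class in Assumption 1, with damping as in (4), a generic tilt restores the guarantee if and only if $\Theta\le1$. In particular, for any value $\gamma L>1$, the generic statement fails for some problem with convex $g$: take $\rho=0$ and $\mu\in(1/(\gamma^2L),1/\gamma)$ in Theorem 4.

Like [Ate24, Theorem 4], Theorem 3 describes limits and does not assert that the iterates converge. We do not claim that the damping bound (4) or the dimension ten is optimal. The saddle in Theorem 4 has two directions of negative curvature, and we leave open whether one would suffice.

## Appendix

**Proof of Lemma 3.** Inner products are conjugate-linear in the first argument. Put $c=(L-\mu)/2$, $R=(L+\mu)/2$ and
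$$q(w)=|w+c|^2-R^2=\operatorname{Re}\big[(w-\mu)(\overline w+L)\big].$$
Then $Q(x,u)=R^2\|x\|^2-\|u-cx\|^2$, and $q(w)>0$ whenever $\operatorname{Re}w>\mu$. Let $y=P(x-u)$, so that $\Pi(x-u)=(I+B)y$.

*Step 1: two simple cases.* If $\zeta=1$, then $x=y$, and (9) gives $(\Pi A_0+B)x=0$. So $x=0$, and $Q(0,u)\ge0$ gives $u=0$.

Otherwise let $\beta=1+\lambda/(\zeta-1)=\nu-i\tau$. Here $\nu=1-\lambda/2$ lies in $(\max\{\mu,\rho\},1)$. After conjugating $(\zeta,x,u)$ if necessary, $\tau\ge0$. By (9),
$$u=-\beta x+(\beta-1)y .$$
If $y=0$, then $0\le Q(x,u)=-q(\beta)\|x\|^2$, so $x=u=0$. We assume $y\ne0$ and derive a contradiction.

*Step 2: the use of $\Theta\le1$.* Write $y=y_0e$ with $\|e\|=1$, and $x=pe+r$ with $r\perp e$. Let $b=\langle e,Be\rangle\ge-\rho$. The identity $\langle e,x-u\rangle=(1+b)y_0$ gives $(1+\beta)p=(\beta+b)y_0$. Since $\nu+b>0$, we get $p\ne0$ and
$$u=-\alpha pe-\beta r,\qquad\alpha=\frac{1+b\beta}{\beta+b}.$$
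Thus $0\le Q(x,u)=-q(\alpha)|p|^2-q(\beta)\|r\|^2$, and so $q(\alpha)\le0$. Expanding the definition of $q$ gives
$$|\beta+b|^2q(\alpha)=q(b)\tau^2+(\nu+b)^2q(\alpha_0),\qquad\alpha_0=\frac{1+b\nu}{\nu+b}=\nu+\frac{1-\nu^2}{\nu+b}>\mu .$$
Since $q(\alpha_0)>0$, we must have $\tau>0$ and $q(b)<0$. In particular $-1<b<\mu<1$. Moreover,
$$-q(b)=\mu L-b(L-\mu)-b^2\le\Theta-b^2\le1-b^2 .$$
Because $\operatorname{Im}\alpha=(1-b^2)\tau/|\beta+b|^2$, we conclude that

$$\operatorname{Im}\alpha>0,\qquad-q(\alpha)\le\tau\operatorname{Im}\alpha.\tag{17}$$

*Step 3: a $2\times2$ contraction.* Let $h=\langle e,A_0e\rangle$ and $k=\langle A_0e,r\rangle$. The first equation in (9) gives $k=-(h+\alpha)p\ne0$. Multiplying $(x,u)$ by a complex scalar, with $e$ fixed, we may assume $\|r\|=1$ and $k>0$.

Define a linear map $G$ on $\operatorname{span}\{e,r\}$ by $Ge=A_0e$ and $Gr=u-pA_0e$. Condition (10) with $t\in\mathbb Ce$, together with $Q(e,A_0e)\ge0$, says that $\|G-cI\|\le R$. The compression of $G$ to the orthonormal basis $(e,r)$ is
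$$\begin{pmatrix}h&k\\k&D\end{pmatrix},\qquad D=\frac{k^2}{h+\alpha}-\beta .$$

Now replace $h,D,\alpha,\beta,k,\tau$ by
$$\frac{h-c}R,\quad\frac{D-c}R,\quad\frac{\alpha+c}R,\quad\frac{\beta+c}R,\quad\frac kR,\quad\frac\tau R .$$
The formula for $D$ is unchanged, and the matrix, which we now call $C$, is a contraction. We also have $\operatorname{Re}\beta>1$ and $\operatorname{Im}\beta=-\tau$. Inequality (17) becomes $1-|\alpha|^2\le\tau\operatorname{Im}\alpha$.

The first column of $C$ shows that $|h|<1$ and $\theta:=k^2/(1-h^2)\in(0,1]$. A direct computation gives
$$0\le\det(I-C^*C)=(1-h^2)\big[(1-\theta)^2-|D+\theta h|^2\big].$$
Hence $D+\theta h=-(1-\theta)w'$ for some $|w'|\le1$. Therefore

$$\beta=\theta w+(1-\theta)w',\qquad w=\frac{1+h\alpha}{h+\alpha}.\tag{18}$$

*Step 4: separation.* We have
$$|w|^2-1=\frac{(1-h^2)(1-|\alpha|^2)}{|h+\alpha|^2}\le\frac{\tau(1-h^2)\operatorname{Im}\alpha}{|h+\alpha|^2}=-\tau\operatorname{Im}w ,$$
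that is, $|w+i\tau/2|^2\le1+\tau^2/4$. The real-linear functional $\Lambda(\xi)=\operatorname{Re}\xi-\frac\tau2\operatorname{Im}\xi$ has norm $(1+\tau^2/4)^{1/2}$. Consequently
$$\Lambda(w)=\Lambda(w+i\tau/2)+\tfrac{\tau^2}4\le1+\tfrac{\tau^2}2,\qquad\Lambda(w')\le1+\tfrac{\tau^2}2 .$$
But $\Lambda(\beta)=\operatorname{Re}\beta+\tau^2/2>1+\tau^2/2$. This contradicts (18). □
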